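# Sharp Limits to Competitive Equilibrium in Quantile-based Risk Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when competitive prices exist in the risk sharing market of Embrechts, Liu and Wang (2018), in which $n\ge2$ agents use Range-Value-at-Risk (RVaR) and every position lies between zero and the total loss $X$. Let $\alpha>0$ and $\underline\alpha$ be the sum and the minimum of the agents' truncation levels, and let $\beta<1-\alpha$ be their largest tolerance parameter. An Arrow-Debreu equilibrium exists if and only if $\mathbb P(X>0)\le\alpha$ or
$$\mathbb P(X>0)+\int_{\underline\alpha}^{\alpha}\frac{\mathrm{VaR}_\alpha(X)}{\mathrm{VaR}_u(X)}\,du\le\alpha+\beta .$$
This settles a conjecture of those authors, and shows that their sufficient condition is the best one that involves $X$ only through $\mathbb P(X>0)$. We also compute the least total regret that a linear price can leave to the agents. In the worst case it is exactly the fraction $(\alpha-\underline\alpha)/(\alpha-\underline\alpha+\beta)$ of the optimal aggregate capital. Under explicit conditions on the agents, the existence criterion and the regret formula extend to distortion risk measures that are concave after truncation.

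## 1 Introduction

### 1.1 Prices for quantile-based agents

The risk measure $\mathrm{RVaR}_{\alpha_i,\beta_i}$ discards the worst outcomes of total probability $\alpha_i$ and averages the next $\beta_i$. It contains the Value-at-Risk (VaR, $\beta_i=0$) and the Expected Shortfall (ES, $\alpha_i=0$). Embrechts, Liu and Wang (2018), henceforth ELW, proved that cooperating agents can reduce their aggregate capital to $\mathrm{RVaR}_{\alpha,\beta}(X)$, where $\alpha=\sum_i\alpha_i$ and $\beta=\max_i\beta_i$.

Since the objectives are not convex, it is not clear that a market can reach this optimum. For positions between $0$ and $X$, and $\alpha+\beta<1$, Theorem 3 of ELW constructs an equilibrium when
$$\mathbb P(X>0)\le\max\{\underline\alpha+\beta,\ \alpha\},\qquad \underline\alpha=\min_i\alpha_i. \tag{1}$$
Their Remark 5 leaves the remaining case open and conjectures that the answer depends on further features of the distribution of $X$. Their Theorem 4 allows different costs of capital under a stronger condition, which their Remark 6 suggests is needed. We find out how far these two theorems can be improved, and by how much every price fails beyond that point.

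### 1.2 Contribution and structure of the paper

Section 2 describes the market. Throughout, $n\ge2$ and $0<\alpha<1$, and each agent uses a distortion that is concave after an initial flat part. Section 3 contains an exchange inequality, which bounds an agent's gain over all positions.

Section 4 concerns existence. Under a condition (A), which holds whenever two of the $\alpha_i$ are positive, and also for all RVaR agents with equal costs, an equilibrium exists if and only if one explicit price is an equilibrium price (Theorem 1). For RVaR agents with equal costs and $\alpha+\beta<1$, this gives the criterion in the abstract. In particular, there is no equilibrium if $X>0$ almost surely. We also obtain the sharp form of Theorem 4 of ELW, except in one configuration of the agents.

Section 5 makes non-existence quantitative. Under a condition (B), which holds for RVaR agents with equal costs, Theorem 2 gives the exact minimal total regret. Theorem 3 gives its sharp worst case for those agents. Section 6 discusses the results. The main proofs are in Section 7 and the others are in the Appendices.

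### 1.3 Related literature

The optimal allocations that we use are due to ELW and, for distortions with concave active parts, to Weber (2018). Wang and Wei (2020) characterize optimal allocations for RVaR. Weber (2018, footnotes 2 and 7 of the arXiv version) conjectures that the equilibrium result of ELW extends to larger classes of risk measures, and proposes VaR-type distortions for study. Theorem 1 and Corollary 3 address this question for concave active parts.

Embrechts et al. (2020) show that VaR agents have no equilibrium when positions are unconstrained. This does not decide the bounded market considered here. In the bounded market, Liu et al. (2026, Section 4.5) decentralize optimal allocations for Choquet quantiles under an assumption that makes the minimal risk zero. Lauzier et al. (2024) study bounded equilibria with risk-seeking agents, and Boonen et al. (2021) study markets restricted to comonotonic allocations. Ghossoub et al. (2026) study Pareto frontiers under non-negativity constraints. We know of no earlier necessary and sufficient condition, or regret formula, for the RVaR market of ELW.

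The link between equilibria and a vanishing duality gap is classical; see Bikhchandani and Mamer (1997). Our minimal regret is the analogue of the minimal uplift of Gribik et al. (2007). The idea of a price proportional to $1/X$ in the tail comes from ELW.

## 2 Risk measures, the market, and basic terminology

### 2.1 Risk measures

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless. For $Y\ge0$, put $\mathrm{VaR}_u(Y)=\inf\{y\ge0:\mathbb P(Y>y)\le u\}$ and $\mathrm{RVaR}_{u,v}(Y)=v^{-1}\int_u^{u+v}\mathrm{VaR}_s(Y)\,ds$, with $\mathrm{RVaR}_{u,0}=\mathrm{VaR}_u$.

Let $\mathcal G$ be the set of concave non-decreasing functions $h:[0,1]\to[0,\infty)$ with $h(0)=0<h(1)$. Such a function may jump at $0$, it is continuous on $(0,1]$, and $h(s)/s$ is non-increasing. Let $\mathcal D_h$ be the set of bounded $\xi\ge0$ with $\mathbb E[\xi I_B]\le h(\mathbb P(B))$ for all events $B$. For $Y\ge0$,
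$$R_h(Y):=\int_0^\infty h(\mathbb P(Y>y))\,dy=\sup_{\xi\in\mathcal D_h}\mathbb E[\xi Y]. \tag{2}$$
In this standard identity, "$\ge$" follows by integrating over the events $\{Y>y\}$. For "$\le$", write $Y=\mathrm{VaR}_{U'}(Y)$ with $U'$ uniform, take $\xi=h_k'(U')$ for $h_k(s)=\min\{h(s),ks\}$, and let $k\to\infty$. Thus $R_h$ is monotone, positively homogeneous and subadditive.

Agent $i=1,\dots,n$ has a truncation level $\alpha_i\ge0$ and a function $g_i\in\mathcal G$. Her objective is
$$\rho_i(Y)=\int_0^\infty g_i\big((\mathbb P(Y>y)-\alpha_i)_+\big)\,dy=\min_{\mathbb P(A)\le\alpha_i}R_{g_i}(YI_{A^c}). \tag{3}$$
The minimum is attained by an event of probability $\alpha_i$ on which $Y$ is largest. The choice $g_i(s)=c_i\min\{s/\beta_i,1\}$ gives $\rho_i=c_i\mathrm{RVaR}_{\alpha_i,\beta_i}$, where $g_i=c_iI_{\{s>0\}}$ if $\beta_i=0$.

We always assume $n\ge2$ and $\alpha=\sum_i\alpha_i\in(0,1)$; the case $\alpha=0$ is convex. Write
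$$\delta=\alpha-\underline\alpha>0,\qquad g=\min_i g_i\in\mathcal G .$$
Let $b\in[0,1]$ be the largest number such that $g$ is linear on $[0,b]$. If $b>0$, denote the slope by $k$.

The total loss $X\ge0$ is integrable. Put
$$Q(u)=\mathrm{VaR}_u(X),\qquad p=\mathbb P(X>0),\qquad x=Q(\alpha),\qquad \sigma(y)=(\mathbb P(X>y)-\alpha)_+ .$$
Fix a uniform random variable $U$ with $X=Q(U)$, so that small values of $U$ mean large losses. Let $N=\{U\ge\alpha\}$. Then $\sigma(y)=\mathbb P(N\cap\{X>y\})$, and $\sigma(y)>0$ if and only if $y<x$.

We use the following form of the Neyman-Pearson lemma.

**(NP)** For integrable $\eta$ and $\gamma\in[0,1)$, the maximum of $\mathbb E[\eta w]$ over $0\le w\le1$ with $\mathbb E[w]\le\gamma$ is attained by an indicator. If $\eta\ge0$ and $\gamma>0$, it equals $\gamma\nu+\mathbb E[(\eta-\nu)_+]$, where $\nu=\mathrm{VaR}_\gamma(\eta)$.

### 2.2 Equilibrium and regret

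A *position* is a random variable $Y$ with $0\le Y\le X$. An *allocation* consists of $n$ positions summing to $X$. A *price* is a random variable $\varphi$ with $\mathbb E[|\varphi|X]<\infty$, and an agent who takes $Y$ receives $\mathbb E[\varphi Y]$. A price and an allocation $(X_1,\dots,X_n)$ form an *equilibrium* if each $X_i$ attains
$$G_i(\varphi)=\sup_{0\le Y\le X}\{\mathbb E[\varphi Y]-\rho_i(Y)\}.$$

Problem (15) of ELW is the case $\rho_i=\mathrm{RVaR}_{\alpha_i,\beta_i}$, with $\varphi$ equal to their pricing rule $\psi$. Their problem (23) is the case $\rho_i=c_i\mathrm{RVaR}_{\alpha_i,\beta_i}$, with $\varphi=\psi-1$. They require $\psi$ to be bounded and non-negative. The prices we construct meet this requirement, and our impossibility results cover all prices.

The *regret* of agent $i$ is the amount by which $X_i$ falls short of attaining $G_i(\varphi)$. The total regret is
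$$\sum_i\rho_i(X_i)-D(\varphi),\qquad\text{where}\quad D(\varphi)=\mathbb E[\varphi X]-\sum_iG_i(\varphi). \tag{4}$$
Let $V(X)$ be the infimum of $\sum_i\rho_i(X_i)$ over allocations. The infimum of the total regret over prices and allocations is
$$\Gamma(X)=V(X)-\sup_\varphi D(\varphi)\ge0 .$$

### 2.3 Optimal allocations

For a Borel set $E\subset[0,\infty)$, define the layer $L_E=I_N\,\mathrm{Leb}(E\cap[0,X))$. It is a non-decreasing function of $XI_N$, and a change of variables gives $R_h(L_E)=\int_Eh(\sigma(y))\,dy$. The next result is the version of Weber (2018, Theorems 9 and 11) for non-negative positions and unnormalized distortions. Appendix A has the short proof.

**Proposition 1.** *For every integrable $X\ge0$,*
$$V(X)=\int_0^\infty g\big((\mathbb P(X>y)-\alpha)_+\big)\,dy. \tag{5}$$
*Let $A_1,\dots,A_n$ partition $\{U<\alpha\}$ with $\mathbb P(A_i)=\alpha_i$. Let $E_1,\dots,E_n$ be a Borel partition of $[0,x)$ with $g_i\circ\sigma=g\circ\sigma$ on $E_i$. Then*
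$$X_i=XI_{A_i}+L_{E_i},\qquad i=1,\dots,n, \tag{6}$$
*is an optimal allocation, and $\rho_i(X_i)=\int_{E_i}g(\sigma(y))\,dy$.*

By (4), $\varphi$ is an equilibrium price if and only if $D(\varphi)=V(X)$. It then forms an equilibrium with *every* optimal allocation. If $p\le\alpha$, then $V(X)=0$, and $\varphi=0$ is an equilibrium price.

## 3 An exchange inequality

The difficulty in computing $G_i$ is that the agent may place the event $A$ in (3) anywhere. For prices that are reciprocal to $X$ in the tail, one placement suffices to obtain a bound.

**Proposition 2.** *Let $0\le\gamma\le\alpha_i$ and $\nu\ge0$. Suppose that $\varphi\ge0$ satisfies*

*(a) $\varphi X\le\nu$, with equality on $\{U<\gamma\}$;*

*(b) $\mathbb E[\varphi I_B]\le g_i(\mathbb P(B))$ for all $B\subset\{U\ge\gamma\}$.*

*Then $G_i(\varphi)\le\nu\alpha_i$.*

## 4 Existence of competitive equilibria

### 4.1 A necessary and sufficient condition

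Assume $p>\alpha$, so that $x>0$. Define
$$\kappa=\sup_{0\le y<x}\frac{g(\sigma(y))}{\sigma(y)}=\lim_{y\uparrow x}\frac{g(\sigma(y))}{\sigma(y)}\in(0,\infty],\qquad \lambda=\kappa x .$$
Let $\hat g$ be the least concave function on $[0,p-\alpha]$ with $\hat g(\sigma(y))\ge g(\sigma(y))$ for all $y\in[0,x]$. Since $\hat g\le g$, equality holds at these points, and $\hat g$ is non-decreasing. If $\kappa<\infty$, then $\hat g(s)\le\kappa s$, so $\hat g$ is Lipschitz with $0\le\hat g'\le\kappa$. In that case we define the bounded price
$$\varphi^*=\frac{\lambda}{X}\,I_{\{U<\alpha\}}+\hat g'(U-\alpha)\,I_{\{\alpha\le U<p\}}. \tag{7}$$

The necessity part of our first theorem uses the following condition.

**(A)** There are agents $j\ne l$ such that $\alpha_j>0$, and either $\alpha_l>0$ or $g_l=g$ on $(b,1]$.

**Theorem 1.** *Suppose that $p>\alpha$ and (A) holds. The following are equivalent.*

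*(i) An equilibrium exists.*

*(ii) $\kappa<\infty$, and $\varphi^*$ is an equilibrium price.*

*(iii) For all $i$, all $y\in[0,x]$ and all $r\in(0,\alpha-\alpha_i]$,*
$$g(\sigma(y))+\lambda\int_{\alpha-r}^{\alpha}\frac{du}{Q(u)}\le g_i(\sigma(y)+r). \tag{8}$$

*The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) hold without (A).*

Condition (8) says that agent $i$ cannot profit from taking the thin layer at height $y$ and extending it into the tail events held by the others. Appendix D shows that (A) cannot be dropped.

### 4.2 The RVaR family

Let $\rho_i=c_i\mathrm{RVaR}_{\alpha_i,\beta_i}$ with $c_i>0$ and $\alpha+\beta<1$. Put $c=\min_ic_i$ and $d=\max_i\beta_i/c_i$. In Corollaries 1 and 2 we assume that *some agent $l$ with $c_l=c$ has $\alpha_l<\alpha$*. This is automatic if the costs are equal, or if two of the $\alpha_i$ are positive.

**Corollary 1.** *In this setting, an equilibrium exists if and only if $p\le\alpha$ or*
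$$p+\int_{\alpha_i}^{\alpha}\frac{\mathrm{VaR}_\alpha(X)}{\mathrm{VaR}_u(X)}\,du\le\alpha+c_id\qquad\text{for all } i. \tag{9}$$

With equal costs, $c_id=\beta$, and (9) is the criterion in the abstract. When $p>\alpha$ and (9) holds, $\varphi^*=\min\{x/X,1\}/d$ on $\{X>0\}$, which is the price of ELW. So whenever their price fails, all prices fail.

**Corollary 2.** *In the same setting, let $p_*=\max\{\alpha,\min_i(\alpha_i+c_id)\}$ and $p^*=\alpha+cd$.*

*(i) If $p\le p_*$, an equilibrium exists.*

*(ii) For each $p\in(p_*,p^*)$, an equilibrium exists for some $X$ with $\mathbb P(X>0)=p$, but not when $X$ is the indicator of an event of probability $p$.*

*(iii) If $p\ge p^*$ and $p>\alpha$, no equilibrium exists.*

With equal costs, $p_*$ is the right-hand side of (1). Hence that bound cannot be raised, and part (ii) confirms the conjecture in Remark 5 of ELW. With unequal costs, their Theorem 4 has $\min_i(\alpha_i+\beta_i)$ in place of $\min_i(\alpha_i+c_id)$. Since $c_id\ge\beta_i$, Corollary 2 improves it to the best possible bound and removes the discrepancy discussed in their Remark 6.

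### 4.3 Beyond the RVaR family

**Corollary 3.** *Suppose that two of the $\alpha_i$ are positive, $p>\alpha$, and $Q$ is continuous at $\alpha$. If an equilibrium exists, then $g$ is linear on $[0,p-\alpha]$. In particular, there is no equilibrium if all $g_i$ are strictly concave near $0$.*

Under these hypotheses, the linear piece in the distortion of RVaR is indispensable. For example, with $g_i(s)=s^{0.99}$ an equilibrium fails to exist as soon as the optimal capital is positive.

## 5 The minimal regret of linear prices

### 5.1 An exact formula

Define
$$\widetilde V(X)=\inf_{Z\in\mathcal Z}R_g(XZ),\qquad \mathcal Z=\{Z:\ 0\le Z\le I_{\{U\ge\underline\alpha\}},\ \mathbb E[Z]\ge1-\alpha\}. \tag{10}$$
Restricting $Z$ to indicators gives $V(X)$. In (10), the worst outcomes of probability $\underline\alpha$ are removed entirely, while the remaining allowance $\delta$ may be spent on removing fractions of outcomes.

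**(B)** Some agent $j$ with $\alpha_j=\underline\alpha$ has $g_j=g$ on $(b,1]$.

Condition (B) holds, for arbitrary $\alpha_i$, if $g_1=\dots=g_n$ or if the agents use RVaR with equal costs.

**Theorem 2.** *If (B) holds, then for every integrable $X\ge0$,*
$$\Gamma(X)=V(X)-\widetilde V(X).$$
*The value is the same if only bounded non-negative prices are allowed.*

Thus, at any price and any allocation, some agent can gain at least $(V(X)-\widetilde V(X))/n$, up to an arbitrarily small error, by changing her position.

### 5.2 The RVaR family

In this subsection $\rho_i=\mathrm{RVaR}_{\alpha_i,\beta_i}$ and $\alpha+\beta<1$, so that $V(X)=\mathrm{RVaR}_{\alpha,\beta}(X)$. For $t\ge0$, let
$$r(t)=\inf\Big\{r\in[\underline\alpha,1]:\int_{\underline\alpha}^{r}\Big(1-\frac{t}{Q(u)}\Big)_+du\ge\delta\Big\},$$
where $\inf\emptyset=1$ and the integrand is $0$ when $Q(u)=0$.

**Corollary 4.** *If $\beta>0$, then*
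$$\Gamma(X)=\mathrm{RVaR}_{\alpha,\beta}(X)-\inf_{t\ge0}\Big\{t+\frac1\beta\int_{r(t)}^1(Q(u)-t)_+\,du\Big\}. \tag{11}$$
*If $\beta=0$ and $p>\alpha$, then*
$$\Gamma(X)=\mathrm{VaR}_\alpha(X)-\sup_{\alpha<q<p}\ \frac{q-\alpha}{\int_{\underline\alpha}^{q}du/Q(u)}. \tag{12}$$

**Theorem 3.** *For RVaR agents with unit costs and $\alpha+\beta<1$,*
$$\sup_{X:\ \mathbb P(X>0)>\alpha}\ \frac{\Gamma(X)}{\mathrm{RVaR}_{\alpha,\beta}(X)}=\frac{\alpha-\underline\alpha}{\alpha-\underline\alpha+\beta}.$$
*If $\beta>0$, the supremum is attained by the indicator of an event of probability $\alpha+\beta$.*

Large regret also occurs for standard loss models. Let $n$ agents use $\mathrm{VaR}_{\alpha/n}$, and let $X$ be Pareto with $Q(u)=u^{-1/\theta}$, where $\theta>1$ and $\alpha(1+\theta)<1$. Substituting $q=\alpha v$ in (12) gives
$$\frac{\Gamma(X)}{\mathrm{VaR}_\alpha(X)}=1-\sup_{1<v<1/\alpha}\frac{(1+1/\theta)(v-1)}{v^{1+1/\theta}-n^{-1-1/\theta}}\ \longrightarrow\ 1-(1+\theta)^{-1/\theta}\qquad(n\to\infty).$$
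Here the fractions converge uniformly in $v$, and their limit is maximal at $v=1+\theta$. For $\theta=2$, the limiting regret is about $42\%$ of the optimal capital.

## 6 Summary and discussions

For RVaR agents with equal costs, $\alpha>0$ and $\alpha+\beta<1$, both the existence of an equilibrium and the minimal regret are now determined for every integrable $X\ge0$. Equilibrium requires losses to be rare. When $\mathbb P(X>0)>\alpha$, a steep rise of the quantiles between the levels $\alpha$ and $\underline\alpha$ favours existence, and the tail beyond $\underline\alpha$ plays no role.

ELW and Weber (2018) point out that competition, as well as cooperation, can produce the capital reduction permitted by quantile-based regulation. Our results delimit this mechanism. If $\mathbb P(X>0)>\alpha+\beta$, the reduction remains available to cooperating RVaR agents, but no linear price supports it in this market.

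Two cases remain open. When (A) fails, (8) is sufficient but need not be necessary. When (B) fails, our proof gives only $\Gamma(X)\le V(X)-\widetilde V(X)$.

## 7 Proofs of main results

**Proof of Proposition 2.** The case $\nu=0$ is trivial, so let $\nu>0$ and $T=\{U<\gamma\}$. We claim that, for every position $Y$ and every event $A$ with $\mathbb P(A)=\gamma$,
$$\mathbb E[\varphi Y]\le\nu\gamma+R_{g_i}(YI_{A^c}). \tag{13}$$

The events $C=T\setminus A$ and $C'=A\setminus T$ have the same probability $m$. If $m=0$, then (13) follows from (a) on $A$, and from (b) applied to the events $\{YI_{A^c}>y\}$. If $m>0$, put
$$\tau=\frac{\mathbb E[\varphi XI_{C'}]}{\nu m}\in[0,1],\qquad \tilde\varphi=\tau\varphi I_C+\varphi I_{(T\cup A)^c}.$$
Bounding the contributions of $A\cap T$, $C'$ and $C$ in turn gives
$$\mathbb E[(\varphi-\tilde\varphi)Y]\le\nu(\gamma-m)+\tau\nu m+(1-\tau)\nu m=\nu\gamma .$$

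The values of $X$ on $C$ are at least as large as those on $C'$. Hence, for $\omega\in C$,
$$\tilde\varphi(\omega)=\frac{\tau\nu}{X(\omega)}=\frac{\mathbb E[\varphi XI_{C'}]}{mX(\omega)}\le\frac{\mathbb E[\varphi I_{C'}]}{m}.$$
Given $B\subset A^c$, choose $B'\subset C'$ of probability $\mathbb P(B\cap C)$ on which $\varphi$ takes its largest values within $C'$. The last display and (b) yield
$$\mathbb E[\tilde\varphi I_B]\le\mathbb E[\varphi I_{B'\cup(B\setminus C)}]\le g_i(\mathbb P(B)).$$
Integrating over $B=\{YI_{A^c}>y\}$ gives $\mathbb E[\tilde\varphi Y]\le R_{g_i}(YI_{A^c})$. This proves (13).

Now let $Y$ be any position. Split an event of probability $\alpha_i$ attaining (3) into disjoint events $A$ and $A'$ with $\mathbb P(A)=\gamma$. Apply (13) to $YI_{(A')^c}$, and add $\mathbb E[\varphi YI_{A'}]\le\nu(\alpha_i-\gamma)$. The result is $\mathbb E[\varphi Y]\le\nu\alpha_i+\rho_i(Y)$. $\square$

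**Proof of Theorem 1.** The implication (ii)$\Rightarrow$(i) is trivial.

*(iii)$\Rightarrow$(ii).* Some agent has $\alpha_i<\alpha$, so (8) forces $\kappa<\infty$. On $N$ we have $X\le x$ and $\varphi^*\le\kappa$. Thus $\varphi^*X\le\lambda$, with equality on $\{U<\alpha\}$.

Fix $i$ and $B\subset\{U\ge\alpha_i\}$. Put $r=\mathbb P(B\cap\{U<\alpha\})\le\alpha-\alpha_i$ and $s=\mathbb P(B\cap\{\alpha\le U<p\})$. By (8), which is trivial for $r=0$, the concave function
$$v\mapsto g_i(v+r)-\lambda\int_{\alpha-r}^\alpha \frac{du}{Q(u)}$$
dominates $g$ at the points $\sigma(y)$. It therefore dominates $\hat g$. Since $1/Q$ is non-decreasing and $\hat g'$ is non-increasing,
$$\mathbb E[\varphi^*I_B]\le\lambda\int_{\alpha-r}^\alpha\frac{du}{Q(u)}+\hat g(s)\le g_i(s+r)\le g_i(\mathbb P(B)).$$
Proposition 2 with $\gamma=\alpha_i$ gives $G_i(\varphi^*)\le\lambda\alpha_i$. Hence
$$D(\varphi^*)\ge\mathbb E[\varphi^*X]-\lambda\alpha=\mathbb E[\varphi^*XI_N]=\int_0^x\hat g(\sigma(y))\,dy=V(X),$$
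and $\varphi^*$ is an equilibrium price.

*(i)$\Rightarrow$(iii).* Let $\varphi$ be an equilibrium price. Since $D(\varphi)=V(X)$, any positions $Y_1,\dots,Y_n$, whatever their sum, satisfy
$$\mathbb E\Big[\varphi\Big(\sum_iY_i-X\Big)\Big]\le\sum_i\rho_i(Y_i)-V(X). \tag{14}$$
In particular,
$$\mathbb E[\varphi(X-W)]\ge V(X)-V(W)\qquad\text{for }0\le W\le X. \tag{15}$$
Steps 1 to 3 prove that
$$\varphi X\ge\lambda\quad\text{almost surely on }\{U<\alpha\}. \tag{16}$$

*Step 1: the case $p-\alpha\le b$.* Here $\kappa=k$. For $C\subset\{U<\alpha\}$ of probability $m>0$, take $W=XI_{C^c}$. By (5) and (15),
$$\frac1m\,\mathbb E[\varphi XI_C]\ge k\int_0^x\min\{\sigma(y)/m,1\}\,dy .$$
The right-hand side tends to $kx=\lambda$ as $m\downarrow0$. Since $C$ is arbitrary, (16) follows. In Steps 2 and 3 we assume $p-\alpha>b$.

*Step 2: an agent who earns nothing on her layers.* For a partition $E_1,\dots,E_n$ as in Proposition 1, put
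$$z_i=\sup\{z\in[0,x]:\mathrm{Leb}(E_i\cap[0,z))=0\}.$$
We can arrange that the agents in (A) satisfy $\alpha_j>0$ and $z_l\le z_j$. If $\alpha_l>0$, exchange their names if necessary. Otherwise $g_l=g$ on $(b,1]$. Since $\sigma(y)>b$ for small $y$, we can then choose $E_l$ to contain an initial interval, so that $z_l=0$.

We claim that, in the allocation (6),
$$\mathbb E[\varphi L_{E_j}]\le\rho_j(X_j). \tag{17}$$
If $z_l=x$, both sides vanish. Otherwise take $z\in(z_l,x)$, and put $e=\mathrm{Leb}(E_l\cap[0,z))>0$ and $F=E_j\cap[z,x)$. We have $L_F\le x$, and $L_{E_l}\ge e$ wherever $L_F>0$. Hence $X_j+(e/x)L_F$ is a position. By (3) and subadditivity, its risk is at most
$$\rho_j(X_j)+\frac ex\int_Fg(\sigma(y))\,dy.$$
Since $X_j$ is optimal for agent $j$, it follows that $\mathbb E[\varphi L_F]\le\int_Fg(\sigma(y))\,dy$. Letting $z\downarrow z_l$ and using $z_l\le z_j$ proves (17), by dominated convergence.

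*Step 3: proof of (16).* The event $A_j$ in (6) can be any subset of $\{U<\alpha\}$ of probability $\alpha_j>0$. For every such choice, and every event $A$ of probability $\alpha_j$, (17) gives
$$\mathbb E[\varphi XI_A]\le G_j(\varphi)=\mathbb E[\varphi X_j]-\rho_j(X_j)\le\mathbb E[\varphi XI_{A_j}].$$
Exchanging a small part of $A_j$ for a part of $N$ shows that $\varphi X\ge\operatorname{ess\,sup}_N\varphi X$ almost surely on $\{U<\alpha\}$.

Next, for $y<x$, apply (15) to $W=X-(X-y)_+I_N$. As $g(s)/s$ is non-increasing,
$$\mathbb E[\varphi(X-y)_+I_N]\ge\int_y^xg(\sigma(z))\,dz\ge\frac{g(\sigma(y))}{\sigma(y)}\,\mathbb E[(X-y)_+I_N].$$
So $\varphi\ge g(\sigma(y))/\sigma(y)$ on a non-null subset of $N\cap\{X>y\}$. Letting $y\uparrow x$ gives $\operatorname{ess\,sup}_N\varphi X\ge\lambda$. This proves (16), and in particular $\lambda<\infty$.

*Step 4: extending a layer.* Fix $i,y,r$ as in (iii). Choose (6) with $A_i=\{U<\alpha_i\}$, which is disjoint from $C=\{\alpha-r\le U<\alpha\}$. Let $0<\varepsilon<x$ and $J=(y,y+\varepsilon)$. Define
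$$Y_i=XI_{A_i}+L_{E_i\setminus J}+L_J+\varepsilon I_C,\qquad Y_{i'}=XI_{A_{i'}}+L_{E_{i'}\setminus J}\quad(i'\ne i).$$
These are positions, because $X\ge x$ on $C$, and their sum is $X+\varepsilon I_C$. For $0\le z<\varepsilon$ we have $\mathbb P(L_J+\varepsilon I_C>z)=\sigma(y+z)+r$. Therefore (14), (3) and subadditivity give
$$\varepsilon\,\mathbb E[\varphi I_C]\le\int_J\big(g_i(\sigma(z)+r)-g(\sigma(z))\big)\,dz .$$
The integrand is right-continuous at $y$. Indeed, $\sigma$ is right-continuous, $g$ and $g_i$ are continuous on $(0,1]$, and $\sigma$ vanishes on $J$ if $\sigma(y)=0$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since (16) gives $\mathbb E[\varphi I_C]\ge\lambda\int_{\alpha-r}^\alpha du/Q(u)$, we obtain (8). $\square$

**Proof of Theorem 2.** We show that $\sup_\varphi D(\varphi)=\widetilde V(X)$. If $p\le\alpha$, both sides are $0=D(0)$, so assume $p>\alpha$.

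*Part 1: every price satisfies $D(\varphi)\le\widetilde V(X)$.* Take $Z\in\mathcal Z$ such that $Y=XZ$ has $R_g(Y)<\infty$, and let $j$ be as in (B). Put
$$w=I_{\{U\ge\underline\alpha\}}-Z,\qquad w_i=\frac{\alpha_i}{\delta}\,w\quad(i\ne j).$$
Then $0\le w_i\le w\le1$, $\mathbb E[w_i]\le\alpha_i$ and $\sum_{i\ne j}w_i=w$. Since $\rho_i(XI_A)=0$ when $\mathbb P(A)\le\alpha_i$, (NP) gives
$$G_i(\varphi)\ge\mathbb E[\varphi Xw_i],\qquad i\ne j. \tag{18}$$
For any $0\le Y'\le Y$, the position $XI_{\{U<\underline\alpha\}}+Y'$ shows that
$$G_j(\varphi)\ge\mathbb E[\varphi XI_{\{U<\underline\alpha\}}]+\mathbb E[\varphi Y']-R_{g_j}(Y'). \tag{19}$$
If $g_j=g$, take $Y'=Y$ and add these inequalities. This gives $D(\varphi)\le R_g(Y)$.

Suppose that $g_j\ne g$. Then $b>0$ by (B). Since $k=\min_i\lim_{s\downarrow0}g_i(s)/s$, some agent $l$ has $g_l(s)\le ks$ for all $s$. Here $l\ne j$, since otherwise $g_j=g$ would hold on $[0,b]$ as well. Let $t=\mathrm{VaR}_b(Y)$, $Y'=\min\{Y,t\}$ and $Y''=Y-Y'$. Splitting the integral in (2) at $t$ and using (B), we get
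$$R_g(Y)=R_{g_j}(Y')+k\,\mathbb E[Y''].$$

For $\mathbb P(A)\le\alpha_l$, the position $XI_A+XI_{A^c\cap\{\varphi>k\}}$ gives agent $l$ a gain of at least
$$\mathbb E[\min\{\varphi,k\}XI_A]+\mathbb E[(\varphi-k)_+X].$$
Maximize over $A$ using (NP). As $X(1-w_l)\ge XZ\ge Y''$, we obtain
$$G_l(\varphi)\ge\mathbb E[\varphi Xw_l]+\mathbb E[(\varphi-k)_+X(1-w_l)]\ge\mathbb E[\varphi Xw_l]+\mathbb E[(\varphi-k)Y''].$$
Adding this to (19) and to (18) for $i\ne j,l$ again gives $D(\varphi)\le R_g(Y)$.

*Part 2: bounded non-negative prices approach $\widetilde V(X)$.* This part does not use (B). We apply the minimax theorem of Fan (1953) in the following form. If a real function on a product of two convex sets is affine in each variable, and is continuous in the first, which ranges over a compact Hausdorff set, then the minimum in the first variable and the supremum in the second commute.

The set $\mathcal Z$ is convex and weak\* compact in $L^\infty$, and $\xi X\in L^1$ for $\xi\in\mathcal D_g$. By (2),
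$$\widetilde V(X)=\sup_{\xi\in\mathcal D_g}\ \min_{Z\in\mathcal Z}\ \mathbb E[\xi XZ].$$
Fix $\xi\in\mathcal D_g$, and put $\eta=\xi XI_{\{U\ge\underline\alpha\}}$ and $\nu=\mathrm{VaR}_\delta(\eta)$. By (NP), applied to $w=I_{\{U\ge\underline\alpha\}}-Z$,
$$\min_{Z\in\mathcal Z}\mathbb E[\xi XZ]=\mathbb E[\min\{\eta,\nu\}]-\nu\delta .$$

Define
$$\varphi=\frac{\nu}{X}\,I_{\{U<\underline\alpha\}}+\min\Big\{\xi,\frac\nu X\Big\}\,I_{\{\underline\alpha\le U<p\}} .$$
This price is non-negative. It is bounded because $X\ge x>0$ on $\{U<\underline\alpha\}$. As $g\le g_i$, Proposition 2 applies to every agent with $\gamma=\underline\alpha$. Hence
$$D(\varphi)\ge\nu\underline\alpha+\mathbb E[\min\{\eta,\nu\}]-\nu\alpha=\min_{Z\in\mathcal Z}\mathbb E[\xi XZ].$$
Taking the supremum over $\xi$ completes the proof. $\square$

**Proof of Theorem 3.** Let $\beta>0$, so that $g(s)=\min\{s/\beta,1\}$. For $p>\alpha$, put
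$$\varphi=\frac{\min\{x/X,1\}}{\delta+\beta}\,I_{\{U<\min\{\alpha+\beta,\,p\}\}},\qquad \nu=\frac{x}{\delta+\beta}.$$
For $B\subset\{U\ge\underline\alpha\}$,
$$\mathbb E[\varphi I_B]\le\min\Big\{\frac{\mathbb P(B)}{\delta+\beta},1\Big\}\le g(\mathbb P(B)).$$
Proposition 2 with $\gamma=\underline\alpha$ gives
$$D(\varphi)\ge\mathbb E[\varphi X]-\nu\alpha=\frac{\beta}{\delta+\beta}\,\mathrm{RVaR}_{\alpha,\beta}(X).$$
So the ratio is at most $\delta/(\delta+\beta)$.

For $X=I_{\{U<\alpha+\beta\}}$ we have $V(X)=1$. The random variable
$$Z=\frac{\beta}{\delta+\beta}\,I_{\{\underline\alpha\le U<\alpha+\beta\}}+I_{\{U\ge\alpha+\beta\}}$$
belongs to $\mathcal Z$, and $R_g(XZ)=\beta/(\delta+\beta)$. Theorem 2 gives $\Gamma(X)\ge\delta/(\delta+\beta)$.

If $\beta=0$, the ratio is at most $1$ because $D(0)=0$. For $X=I_{\{U<p\}}$, formula (12) gives the ratio $\delta/(p-\underline\alpha)$, which tends to $1$ as $p\downarrow\alpha$. $\square$

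## References

Bikhchandani, S. and Mamer, J. W. (1997). Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory*, 74, 385–413.

Boonen, T. J., Liu, F. and Wang, R. (2021). Competitive equilibria in a comonotone market. *Economic Theory*, 72, 1217–1255.

Embrechts, P., Liu, H., Mao, T. and Wang, R. (2020). Quantile-based risk sharing with heterogeneous beliefs. *Mathematical Programming*, 181, 319–347.

Embrechts, P., Liu, H. and Wang, R. (2018). Quantile-based risk sharing. *Operations Research*, 66, 936–949. Numbering refers to the preprint.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 42–47.

Ghossoub, M., Ren, Q. and Wang, R. (2026). Pareto optimality for distortion risk measures beyond risk aversion. arXiv:2612.25119.

Gribik, P. R., Hogan, W. W. and Pope, S. L. (2007). Market-clearing electricity prices and energy uplift. Working paper, Harvard University.

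Lauzier, J.-G. et al. (2024). Optimal risk sharing, equilibria, and welfare with empirically realistic risk attitudes. arXiv:2401.03328.

Liu, P., Mao, T. and Wang, R. (2026). Quantiles under ambiguity and risk sharing. arXiv:2412.19546, version of December 2026.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 1443–1471.

Wang, R. and Wei, Y. (2020). Characterizing optimal allocations in quantile-based risk sharing. *Insurance: Mathematics and Economics*, 93, 288–300.

Weber, S. (2018). Solvency II, or how to sweep the downside risk under the carpet. *Insurance: Mathematics and Economics*, 82, 191–200. arXiv:1702.08901.

## Appendices

### A Proof of Proposition 1

Given an allocation, choose events $B_i$ attaining (3) for $X_i$, and put $B=\bigcup_iB_i$. Since $\mathbb P(B)\le\alpha$,
$$\sum_i\rho_i(X_i)\ge\sum_iR_g(X_iI_{B^c})\ge R_g(XI_{B^c})\ge\int_0^\infty g(\sigma(y))\,dy .$$
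For the allocation (6), formula (3) gives $\rho_i(X_i)\le R_{g_i}(L_{E_i})=\int_{E_i}g(\sigma(y))\,dy$. These upper bounds add up to the lower bound, so they are all equalities. $\square$

### B Proofs of Corollaries 1–3

*Corollary 1.* Put $d_i=\beta_i/c_i$. For $s>0$ we have $g_i(s)=\min\{s/d_i,c_i\}$ and $g(s)=\min\{s/d,c\}$, with $s/0=\infty$. Thus $b=cd$. The agent $l$ in the hypothesis has $\beta_l\le cd$, so $g_l=g$ on $(b,1]$. As $\alpha_l<\alpha$, condition (A) holds. Assume $p>\alpha$.

If $p-\alpha>cd$, then (9) fails for $i=l$. So does (8) with $y=0$, since its left-hand side exceeds $c$ and its right-hand side equals $c$.

If $p-\alpha\le cd$, then $d>0$ and $\kappa=1/d$, and (8) becomes
$$\sigma(y)+\int_{\alpha-r}^\alpha\frac{x}{Q(u)}\,du\le\min\Big\{\frac{d}{d_i}(\sigma(y)+r),\ c_id\Big\}.$$
The first bound in the minimum always holds, because $x/Q(u)\le1$ and $d\ge d_i$. The second is most restrictive at $y=0$ and $r=\alpha-\alpha_i$, where it is (9). For an agent with $\alpha_i=\alpha$, (8) is vacuous and (9) holds. Theorem 1 now applies. $\square$

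*Corollary 2.* Assume $p>\alpha$. The integral in (9) is at most $\alpha-\alpha_i$, with equality when $X$ is an indicator. This proves (i) and the negative statement in (ii). For $X=HI_{\{U<\alpha\}}+I_{\{\alpha\le U<p\}}$ with $H\ge1$, the integral is at most $\alpha/H$, so (9) holds for large $H$ if $p<p^*$. Finally, the integral is positive for $i=l$, which gives (iii). $\square$

*Corollary 3.* Let $s=p-\alpha$, and choose $i$ with $g_i(s)=g(s)$. Since two truncation levels are positive, (A) holds and $\alpha_i<\alpha$. In (8) with $y=0$, subtract $g(s)$, divide by $r$ and let $r\downarrow0$. By the continuity of $Q$ at $\alpha$, the right derivative of $g_i$ at $s$ is at least $\kappa\ge g(s)/s$. By concavity, for $0\le v\le s$,
$$\frac vs\,g(s)\le g(v)\le g_i(v)\le g(s)-\frac{g(s)}{s}(s-v)=\frac vs\,g(s).$$
So $g$ is linear on $[0,s]$. The last assertion follows because a minimum of finitely many strictly concave functions is strictly concave. $\square$

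### C Proof of Corollary 4

By Theorem 2 it suffices to compute $\widetilde V(X)$. For $\beta>0$, the formula of Rockafellar and Uryasev (2002) states that
$$R_g(Y)=\min_{t\ge0}\{t+\beta^{-1}\mathbb E[(Y-t)_+]\}$$
for integrable $Y\ge0$. Fix $t$, and let $w=I_{\{U\ge\underline\alpha\}}-Z$. On $\{U\ge\underline\alpha\}$,
$$(XZ-t)_+=(X-t)_+-X\min\{w,(1-t/X)_+\}.$$
We must therefore maximize $\mathbb E[Xw]$ subject to $0\le w\le(1-t/X)_+I_{\{U\ge\underline\alpha\}}$ and $\mathbb E[w]\le\delta$. The optimum fills the largest values of $X$ first, so it is $w=(1-t/X)_+I_{\{\underline\alpha\le U<r(t)\}}$. This gives (11).

For $\beta=0$, $R_g$ is the essential supremum. Some $Z\in\mathcal Z$ satisfies $XZ\le t$ if and only if $\int_{\underline\alpha}^p(1-t/Q(u))_+\,du\le\delta$. Since $1-t/Q$ is non-increasing, this is equivalent to
$$q-\alpha\le t\int_{\underline\alpha}^q\frac{du}{Q(u)}\qquad\text{for all }q\in(\alpha,p).$$
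The least such $t$ is the supremum in (12). $\square$

### D Condition (A) cannot be dropped

Let $\rho_1=\mathrm{VaR}_{1/2}$ and $\rho_2=8\,\mathrm{VaR}_0$. Let $X$ take the values $10,2,1$ with probabilities $0.5,\,0.01,\,0.49$. Then $x=2$, $\kappa=100$ and $\lambda=200$. For $i=2$, $y=0$ and $r=1/2$, condition (8) reads $11\le8$, which is false.

Nevertheless, the allocation $(X,0)$ forms an equilibrium with the price $\varphi$ that takes the values $12,100,2$ on these three events. Since $\mathbb E[\varphi]=7.98<8$, the position $0$ is optimal for agent 2.

A position $Y$ with $\rho_1(Y)=t\in[0,2]$ satisfies
$$\mathbb E[\varphi(X-Y)]\ge f(t):=\inf_{\mathbb P(B)=1/2}\mathbb E[\varphi(X-t)_+I_B].$$
The function $f$ is concave on $[0,1]$ and on $[1,2]$, with $f(0)=2.18$, $f(1)=1$ and $f(2)=0$. Hence $f(t)\ge2-t=\rho_1(X)-\rho_1(Y)$, and $X$ is optimal for agent 1. $\square$
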